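# Inapproximability of Mapping Network States: A Direct Proof from Satisfiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much complexity theory is needed to show that failed links cannot be inferred efficiently from connectivity queries? Rodríguez et al. cast this inference task as a Minimum Description Length (MDL) problem, NetPathState, and stated that it is NP-hard to approximate within a factor $\Omega(\sqrt{\log\log|V|})$. Their proof sketch rests on the conditional inapproximability of multicut. We give a short, complete proof that uses only the NP-completeness of satisfiability. It excludes the factor $|V|^c$ for every constant $c$, already on trees of depth two.

## I. Introduction

**Motivation.** After a disaster, the operator of a power or water network may learn that certain customers still have service long before learning which links are broken. Rodríguez, Adhikari, González, Nicholson, Vullikanti and Prakash [1] proposed to estimate the broken links by minimizing a description length. They called this problem NetPathState. Their main theoretical statement [1, Lemma 1] is that it is NP-hard to approximate within a factor $\Omega(\sqrt{\log\log|V|})$.

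The only argument for this statement that we know of is the sketch in [1]. It takes its gap from the multicut theorem of Chawla et al. [2], which assumes a strengthened Unique Games Conjecture.

**Why is there a direct proof?** A demand node with service reaches *at least one* of its suppliers, so it behaves like a clause. A demand node without service forbids the links leading to its supplier from *all* surviving, so it can stop a variable from being both true and false. Figure 1 shows the two roles. The MDL objective then provides the approximation gap, because an event of probability $2^{-K}$ costs $K$ bits.

```
                  r
   ┌─────┬─────┬──┴──┬─────┬─────┐
   x    ¬x     y    ¬y     C1    C2
   ║           ║
  g_x         g_y
```

| Demand node | $C_1$ | $C_2$ | $g_x$ | $g_y$ |
|---|---|---|---|---|
| Its suppliers | $x,\ y$ | $\bar x,\ \bar y$ | $\bar x$ | $\bar y$ |
| Reports service | yes | yes | no | no |

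*Fig. 1. The network for $(x\vee y)\wedge(\bar x\vee\bar y)$. Double lines are very unlikely to fail. If they survive, then keeping $g_x$ without service requires cutting $x$ or $\bar x$ from $r$, and likewise for $g_y$.*

**Contributions.**

1. *An elementary proof.* We reduce SAT to NetPathState with the tree of Figure 1 (Theorem 1). The proof needs no PCP theorem, no earlier inapproximability result and no conjecture. It also raises the factor to any polynomial in $|V|$.
2. *Other service rules.* Two supplements, not needed for Theorem 1, treat networks with a single supply node. Under the path-length limit used in the experiments of [1], SAT again gives every polynomial factor (Lemma 2). Without that limit, a known set cover argument gives $\Omega(\log|V|)$ (Lemma 3).

## II. Preliminaries

We recall the model of [1]. Logarithms have base 2, and probabilities are rationals written in binary.

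### A. Context and Setup

The network is an undirected graph $G=(V,E)$. Its nodes are partitioned into supply nodes $V_S$, demand nodes $V_D$ and transshipment nodes $V_T$. The input includes a many-to-many relation between $V_S$ and $V_D$. We call the supply nodes related to a demand node its *suppliers*.

When a set $I\subseteq E$ of edges fails, a demand node is *serviced* if $G\setminus I$ connects it to one of its suppliers. We write $\mathcal S(I)$ for the set of serviced nodes.

### B. Failure Model

A disaster scenario $o$ occurs with probability $p(o)$, after which each edge $e$ fails independently with probability $F(e\mid o)$. All our hard instances have just one scenario. The cost $-\log p(o)$ of naming it is then zero, and we abbreviate $F(e\mid o)$ to $F(e)$.

## III. Formulation and Approach

### A. Joint Probes

Two samples are observed. The *connectivity probes* $\mathcal Q_c\subseteq\mathcal S(I)$ are drawn from the serviced nodes at rate $\gamma_c$. The *point probes* $\mathcal Q_I\subseteq I$ are drawn from the failed edges at rate $\gamma_I$.

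### B. Model Cost and Data Cost

A solution in [1] is a pair $(\mathcal S,I)$, whose cost is infinite unless $\mathcal S=\mathcal S(I)$. We therefore identify a solution with $I$. Its MDL cost is

$$
\mathcal L(I)=\sum_{e\in I}\log\frac1{F(e)}+\sum_{e\notin I}\log\frac1{1-F(e)}
+D(I,\mathcal Q_I,\gamma_I)+D(\mathcal S(I),\mathcal Q_c,\gamma_c). \tag{1}
$$

The two sums are the model cost. The data cost $D(X,Q,\gamma)$ of a sample $Q$ from $X$ is infinite if $Q\not\subseteq X$. Otherwise it is

$$
D(X,Q,\gamma)=-\log\left[\binom{|X|}{|Q|}\,q\right]-\log q,
\qquad q=\gamma^{|Q|}(1-\gamma)^{|X\setminus Q|}.
$$

The bracketed quantity is a binomial probability, so it is at most 1. Hence

$$
D(X,Q,\gamma)\ \ge\ |X\setminus Q|\,\log\frac1{1-\gamma}, \tag{2}
$$

and every term of (1) is nonnegative.

**Formal Problem Statement.**

**Problem 1** (NetPathState [1]). *Given the network, the supplier relation, the failure model, the probes $\mathcal Q_c,\mathcal Q_I$ and the rates $\gamma_c,\gamma_I$, find a failure set $I\subseteq E$ of minimum MDL cost.*

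### C. Hardness of NetPathState

The one outside fact we use is that satisfiability of CNF formulas is NP-complete [3]. We may assume that no clause is empty.

**Theorem 1.** *For every fixed integer $c\ge1$, NetPathState is NP-hard to approximate within a factor $|V|^c$. This holds even on trees of depth two, with one scenario and no point probes.*

Since $\sqrt{\log\log|V|}=o(|V|)$, the case $c=1$ already contains [1, Lemma 1].

*Proof.* Given a CNF formula $\varphi$, build a tree whose root $r$ is a transshipment node.

- For each variable $x$, attach two supply nodes $x$ and $\bar x$ to $r$.
- For each clause $C$, attach to $r$ a demand node $C$ whose suppliers are the literals of $C$.
- For each variable $x$, attach to the node $x$ a demand node $g_x$ whose only supplier is $\bar x$. Call the edge $xg_x$ *firm*.

Let $\mathcal Q_c$ be the set of clause nodes. Call $I$ *exact* if it contains no firm edge and $\mathcal S(I)=\mathcal Q_c$.

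*Step 1: an exact set exists if and only if $\varphi$ is satisfiable.* Given a satisfying assignment, let $I$ consist of the edges from $r$ to the false literals. Every clause still reaches a true literal, and every path $g_x,x,r,\bar x$ is broken. So $I$ is exact.

Conversely, let $I$ be exact, and call a literal *live* if its edge to $r$ survives. Every clause is serviced, so it contains a live literal. The literals $x$ and $\bar x$ are not both live, since $g_x$ is not serviced. So some assignment makes all live literals true, and it satisfies $\varphi$.

*Step 2: only exact sets are cheap.* Put $B=3|E|+2|V|$ and $K=B|V|^c+1$, and choose

$$
F(e)=\begin{cases}2^{-K}&\text{if $e$ is firm},\\ 1/2&\text{otherwise},\end{cases}
\qquad \gamma_c=1-2^{-K},\qquad \gamma_I=\tfrac12,\qquad \mathcal Q_I=\emptyset. \tag{3}
$$

These numbers have polynomially many bits. If $I$ is exact, each edge contributes at most 1 to the model cost, and the two data costs are $2|I|\le2|E|$ and $2|\mathcal Q_c|\log(1/\gamma_c)\le2|V|$. Thus $\mathcal L(I)\le B$.

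If $I$ is not exact, then it contains a firm edge, leaves a node of $\mathcal Q_c$ unserviced, or services a node outside $\mathcal Q_c$. These cost $K$, infinity, and by (2) at least $K$, respectively. Thus $\mathcal L(I)\ge K$.

The optimum is therefore at most $B$ if $\varphi$ is satisfiable, and greater than $B|V|^c$ if it is not. A $|V|^c$-approximation would decide which case holds. $\blacksquare$

**Note (feasibility and additive error).** In these instances all failure and sampling probabilities lie strictly between 0 and 1, and $I=\emptyset$ always has finite cost. So feasible solutions are easy to find. Also $K-B>|V|^c$, so an additive error of $|V|^c$ is excluded too. This confirms the contrast drawn in [1] with the point-query problem of [4], which has an additive approximation guarantee.

**Note (the earlier sketch).** Besides depending on a conjecture, the sketch in [1] has a gap. It joins one supply node to all sources $s_i$ of a multicut instance and requires every sink $t_j$ to lose service. When the added edges survive, this separates $t_j$ from $s_i$ also for $i\ne j$, which a multicut need not do. With no point probes, the resulting instance is solved by one minimum cut between the supply node and the set of sinks. The proof above keeps two devices from that sketch: exponentially small failure probabilities, and a high sampling rate that pins down the serviced set.

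### D. Other Service Rules

Theorem 1 uses the supplier relation that Problem 1 takes as input. In the experiments of [1], a demand node instead counts as serviced when it lies within $L$ hops of any supply node. Step 2 uses neither the shape of the graph nor the definition of service, so for this rule only Step 1 changes.

**Lemma 2.** *Fix integers $L\ge3$ and $c\ge1$. Under the $L$-hop rule, NetPathState is NP-hard to approximate within $|V|^c$, even with a single supply node.*

*Proof.* First let $L=3$. Given $\varphi$, take a supply node $s$, a transshipment node $a$, and transshipment nodes $x,\bar x$ for each variable. The demand nodes are the clauses, which form $\mathcal Q_c$, and one further node $g$. For all variables $x$ and clauses $C$, add

- firm edges $sa$, $a\bar x$, $\bar xx$ and $Cg$;
- ordinary edges $s\bar x$, and $\ell C$ for each literal $\ell$ of $C$.

Given a satisfying assignment, keep $s\bar x$ when $x$ is true, and keep one edge from each clause to a true literal. Let all other ordinary edges fail. Give $s$ level 0, $a$ level 1, the clauses level 3 and $g$ level 4. Give $(\bar x,x)$ levels $(1,2)$ if $x$ is true and $(2,3)$ otherwise, so that true literals have level 2. Levels differ by at most one across surviving edges, and each node other than $s$ has a surviving edge to the level below. Hence levels are distances from $s$, and the failure set is exact.

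Conversely, let $I$ be exact, and measure distances from $s$ in $G\setminus I$. Each clause is serviced while its neighbor $g$ is not, so it is at distance exactly 3. It therefore contains a literal at distance 2. If $x$ is at distance 2, then $\bar x$ is at distance 1, because all other neighbors of $x$ are clauses. So the literals at distance 2 can all be made true, which satisfies $\varphi$.

For $L>3$, make $s$ a transshipment node and join it to a new supply node by a path of $L-3$ firm edges. In either case, Step 2 completes the proof. $\blacksquare$

One may also drop both the relation and the hop limit, so that any path to any supply node gives service. The factor stated in [1] holds for this special case as well. Here, and only here, we use a PCP-based result [5], [6]: *for some constant $\beta>0$, minimum set cover with universe $U$ and family $\mathcal A$ is NP-hard to approximate within $\beta\log(|U|+|\mathcal A|)$.* The reduction adapts those of [7] and [8, Theorem 2.5] to the cost (1).

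**Lemma 3.** *NetPathState is NP-hard to approximate within a factor $\Omega(\log|V|)$, even with a single supply node that is a supplier of every demand node.*

*Proof.* Let $(U,\mathcal A)$ have minimum cover size $\tau\ge1$. Take a supply node $s$, demand nodes $U\cup\{t\}$, and $\mathcal Q_c=U$. Each $A\in\mathcal A$ becomes a transshipment node adjacent to $s$, to $t$ and to its elements. The edges $At$ are firm. Use (3) with $K=B=3|E|+2|V|$, except that $\gamma_c=1-2^{-B|\mathcal A|}$.

Given a minimum cover, fail $At$ for each $A$ in the cover. For each other $A$, fail all its edges except $At$. The serviced set is then $U$, and exactly $\tau$ firm edges fail. Counting as in Step 2, the cost is at most $B\tau+B\le2B\tau$.

Conversely, every $I$ of finite cost yields a cover of size at most $\mathcal L(I)/B$. If $t$ is serviced, then $\mathcal L(I)\ge B|\mathcal A|$ by (2), and we take all of $\mathcal A$. Otherwise we take the sets still connected to $s$. They cover $U$ because every element is serviced, and each has lost its firm edge to $t$ at cost $B$.

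So a $\rho$-approximation for NetPathState gives a $2\rho$-approximation for set cover. Since $|V|=|U|+|\mathcal A|+2$, the claim follows. $\blacksquare$

## IV. Related Work

**Network State Inference:** Adhikari et al. [4] applied MDL to failure inference from point probes. Rodríguez et al. [1] added connectivity probes, stated the hardness result proved here, and evaluated a greedy algorithm on infrastructure networks. Our worst-case bounds do not bear on those empirical findings.

**Cuts that Preserve Connectivity:** Requiring some terminals to stay connected while others are separated is a known source of hardness. Van 't Hof, Paulusma and Woeginger [9] proved that it is NP-complete to decide whether two terminal sets lie in disjoint connected subgraphs. This is the feasibility question of Two-Sets Cut-Uncut [10], and Step 1 exploits the same tension. Duan and Xu [7] and Duan et al. [8] derived logarithmic hardness for connectivity-preserving cuts from set cover, and the idea of Lemma 3 is theirs. Duan [11] recently gave an $O(\log n)$-approximation for the three-terminal edge version.

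**Encoding Assignments by Failures:** Literal and clause gadgets are standard, as is creating a gap by heavily penalizing violated constraints. For example, Bentert et al. [12] encode an assignment by failed links between a central node and literal nodes, in a study of fast rerouting. Our contribution is the observation that these elementary tools suffice for NetPathState, together with the gadgets of Theorem 1 and Lemma 2.

## V. Conclusions

The inapproximability of NetPathState follows from SAT through a tree of depth two, and it holds for every polynomial factor. Serviced nodes express the clauses, unserviced nodes enforce consistency, and the description length creates the gap. With a single supplier and no hop limit, our bound is logarithmic and relies on the hardness of set cover. We leave open the best achievable ratio in that special case.
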